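\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\uu}{{\bf u}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Reconstruction of bounded bandlimited functions in high dimensions via maximum-entropy kernels}
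\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon number $(2w/\pi)^d$ counts the degrees of freedom on $[-1,1]^d$ of a function with frequencies in $[-w,w]^d$, provided that $d$ is fixed and $w$ is large. We determine what replaces it when $w$ is fixed and $d$ is large. Recovering a bounded bandlimited function to $L^2$-accuracy $1/d$ takes $(\cN(w)+o(1))^d$ samples, where $\log\cN(w)$ is the largest von Neumann entropy of a bandlimited correlation kernel on $[-1,1]$. Least squares from uniform random samples attains this rate, and no adaptive or nonlinear method improves on it. We then show that $\cN(w)=2w/\pi+(1+o(1))(\log w)^2/(2\pi^2)$ as $w\to\infty$. Finally, we prove that the tensorized Slepian basis is suboptimal by a factor exponential in $d$, for every bandwidth and every choice of index set. For large $w$, its excess over $2w/\pi$ is asymptotically at least twice the optimal one.
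\end{abstract}

\section{Introduction}

The Slepian functions, or prolate spheroidal wave functions, are the standard basis for representing bandlimited signals on an interval \cite{SP,LP,ORX}. About $2w/\pi$ of them are significant at bandwidth $w$, with a correction of order $\log w$ \cite{LW,KRD}. Neuman, Lerma Pineda, Bramburger and Brugiapaglia \cite{NLBB} use their tensor products to reconstruct functions on $[-1,1]^d$ from uniform random samples, by least squares and by neural networks. Their guarantees cover $d\le3$, and they anticipate a curse of dimensionality beyond that range. This suggests two questions. What is the exact base of the exponential growth in $d$? And does the tensorized Slepian basis attain it?

The classical theory does not answer these questions. The entropy estimates of Kolmogorov and Tikhomirov \cite{KT} concern long intervals. The random sampling theorem of Bass and Gr\"ochenig \cite{BG} and recent eigenvalue bounds for boxes \cite{Az} concern functions of finite energy. At fixed bandwidth, such a function has only an exponentially small fraction of its energy in the cube. We therefore normalize by amplitude, as in \cite{KT}, and consider all bandlimited functions with $|f|\le1$ on $\R^d$.

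Exponential lower bounds are known for several classes of smooth functions, usually without a matching base; see, e.g., \cite{NW}. The closest result to ours is that of Lifshits and Tulyakova \cite{LT}. For a \emph{given} tensor-product random field, they show that the base in the average case is the exponential of the entropy of the normalized covariance spectrum. The same computation underlies Schumacher's coding theorem \cite{Sch}. Our problem is a worst-case one, over a class that is not the ball of a Hilbert space. We show that it is nevertheless governed by one univariate covariance, and that this is never the sinc kernel that defines the Slepian basis.

\subsection{Main contributions}

First, Theorem~\ref{thm:LS} gives a recovery guarantee for least squares in every dimension. It uses the eigenfunctions of an extremal bandlimited kernel. Theorem~\ref{thm:base} shows that the resulting base $\cN(w)$ is optimal among all methods.

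Second, Theorem~\ref{thm:asymp} gives two terms of $\cN(w)$ for large $w$. The correction to $2w/\pi$ has order $(\log w)^2$, and we find its constant.

Third, Theorem~\ref{thm:slepian} shows that Slepian and Legendre expansions require a strictly larger base. This remains true when the index set is allowed to depend on the target function.

\subsection{Paper outline}

Section~\ref{sec:setup} introduces the function class and the extremal problem. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} describes what they leave open.

\section{Setup}\label{sec:setup}

We write $\uu$ for the uniform probability measure on $[-1,1]^d$ and $\|\cdot\|_\uu$ for the norm of $L^2_\uu([-1,1]^d)$. We set $\sinc t=(\sin t)/t$. The entropy of a probability vector $q$ is $H(q)=\sum_jq_j\log(1/q_j)$. The letter $C$ denotes universal constants.

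\subsection{Bandlimited and Slepian functions}

\begin{definition}
For $w>0$, let $\cB_w^d$ be the set of continuous functions $f:\R^d\to[-1,1]$ whose distributional Fourier transform is supported in $[-w,w]^d$.
\end{definition}

Equivalently, $f$ is real on $\R^d$ and extends to an entire function with $|f(z)|\le\exp(w\sum_k|\im z_k|)$. By Montel's theorem, $\cB_w^d$ is compact under locally uniform convergence. Bernstein's inequality gives $|f^{(j)}|\le w^j$ on $\R$ for $f\in\cB_w^1$. Complex-valued functions can be treated through their real and imaginary parts.

For $c\ge0$, the Slepian functions $\varphi_{c,j}$, $j\in\N_0$, form a real orthonormal basis of $L^2_\uu([-1,1])$. They are smooth on $[-1,1]$ and satisfy
\[
\cL_c\varphi_{c,j}=\chi_{c,j}\varphi_{c,j},\qquad \cL_cf:=-((1-x^2)f')'+c^2x^2f,\qquad \chi_{c,j}\ge j(j+1).
\]
The operator $\cL_c$ is symmetric on $C^\infty([-1,1])$, and $c=0$ gives the Legendre polynomials. For $c>0$, the $\varphi_{c,j}$ are also the eigenfunctions of
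\[
\cQ_cf(x)=\int_{-1}^1\frac{\sin c(x-y)}{\pi(x-y)}f(y)\,dy,
\]
with eigenvalues $1>\mu_{c,0}>\mu_{c,1}>\dots>0$ that sum to $2c/\pi$; see \cite{SP,ORX}. For fixed $c>0$, Widom \cite{Wi} showed that
\begin{equation}\label{eq:widom}
\log(1/\mu_{c,j})=O(j\log j),\qquad j\to\infty.
\end{equation}
A multi-index $\nu\in\N_0^d$ denotes a product. Thus $\varphi_{c,\nu}=\varphi_{c,\nu_1}\otimes\dots\otimes\varphi_{c,\nu_d}$, and $q_\nu=q_{\nu_1}\cdots q_{\nu_d}$ for a sequence $q$.

\subsection{Bandlimited kernels}

Let $\cK_w$ be the set of symmetric positive semidefinite kernels on $\R\times\R$ that belong to $\cB_w^2$. Let $\cK_w^1$ be the subset of \emph{correlation kernels}, those with $K(x,x)=1$ for all $x$. They need not be translation invariant.

We identify $K\in\cK_w$ with its integral operator on $L^2_\uu([-1,1])$, and denote its eigenvalues by $\kappa_0\ge\kappa_1\ge\cdots$. Then $\tr K=\int K(x,x)\,d\uu\le1$. By analyticity, equality holds exactly when $K\in\cK_w^1$. The von Neumann entropy of $K$ is $S(K)=\sum_j\kappa_j\log(1/\kappa_j)$.

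\begin{definition}
For $w>0$ and $\alpha\in(0,1)$, let
\[
\cN(w):=\max_{K\in\cK_w^1}e^{S(K)},\qquad M_\alpha:=\max_{K\in\cK_w}\tr K^\alpha,\qquad \cN_\alpha(w):=M_\alpha^{1/(1-\alpha)}.
\]
\end{definition}

The maxima exist by Lemma~\ref{lem:kernels}. The kernel $\Sigma_c(x,y):=\sinc c(x-y)$ belongs to $\cK_w^1$ exactly when $c\le w$. The eigenvalues of $\Sigma_w$ are $\pi\mu_{w,j}/(2w)$, so
\begin{equation}\label{eq:trivial}
\cN(w)\ge e^{S(\Sigma_w)}>\max\{1,2w/\pi\}.
\end{equation}

\subsection{Problem setting}

Fix $w>0$. A method \emph{recovers $\cB_w^d$ to accuracy $\varepsilon$} if, for each $f\in\cB_w^d$, its output is within $\varepsilon$ of $f$ in $L^2_\uu$ with probability at least $1/2$. All methods are assumed measurable. We compare four quantities.
\begin{itemize}
\item $m_{\rm iid}(d,\varepsilon)$ is the least number of samples, at independent points drawn from $\uu$, that permits such recovery.
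\item $m_{\rm all}(d,\varepsilon)$ is the least number of real linear measurements that permits it. The measurements are continuous in the uniform norm on $\R^d$ and may be chosen randomly and adaptively. The decoder is arbitrary.
\item $n_{\rm lin}(d,\varepsilon)$ is the least dimension of a subspace of $L^2_\uu$ within distance $\varepsilon$ of every $f\in\cB_w^d$.
\item $n_c(d,\varepsilon)$ is the least $n$ such that every $f\in\cB_w^d$ is within $\varepsilon$ of a combination of $n$ functions $\varphi_{c,\nu}$. The indices may depend on $f$.
\end{itemize}
Clearly $m_{\rm all}\le\min\{m_{\rm iid},n_{\rm lin}\}$. We consider accuracies $\varepsilon_d$ with
\begin{equation}\label{eq:regime}
\varepsilon_d\sqrt{d\log d}\to0\qquad\text{and}\qquad\log(1/\varepsilon_d)=o(d),
\end{equation}
for example $\varepsilon_d=1/d$ or $\varepsilon_d=e^{-\sqrt d}$.

\section{Main results}\label{sec:main}

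\subsection{Least squares approximation}

Fix $\alpha\in(0,1)$ and a kernel attaining $M_\alpha$, with eigenvalues $\kappa_j$ and orthonormal eigenfunctions $\psi_j$. Let $V_n$ be the span of the functions $\psi_\nu$ belonging to the $n$ largest products $\kappa_\nu$. Draw $y_1,\dots,y_m$ independently from $\uu$. Let $\eta_1,\dots,\eta_m$ be i.i.d.\ centered noise variables of variance $\sigma^2$, independent of the points, and let
\[
f^\natural\in\operatorname*{argmin}_{g\in V_n}\frac1m\sum_{i=1}^m|g(y_i)-f(y_i)-\eta_i|^2.
\]
We write $\clip t=\max\{-1,\min\{t,1\}\}$.

\begin{theorem}[Recovery guarantee for least squares]\label{thm:LS}
For all $d,n,m\in\N$ and $f\in\cB_w^d$,
\begin{align}
\dist(f,V_n)^2&\le\big(\cN_\alpha(w)^d/n\big)^{(1-\alpha)/\alpha},\label{eq:approx}\\
\E\|f-\clip f^\natural\|_\uu^2&\le8\big(\cN_\alpha(w)^d/n\big)^{(1-\alpha)/\alpha}+C\max\{1,\sigma^2\}\frac{n(1+\log m)}m.\label{eq:LS}
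\end{align}
Moreover, $\cN_\alpha(w)\to\cN(w)$ as $\alpha\uparrow1$.
\end{theorem}

The univariate basis depends only on $w$ and $\alpha$, so the same basis serves in every dimension.

\subsection{Optimal sample complexity}

\begin{theorem}[Exact exponential rate]\label{thm:base}
Let $w>0$ and assume \eqref{eq:regime}. Then
\[
\lim_{d\to\infty}m_{\rm iid}(d,\varepsilon_d)^{1/d}=\lim_{d\to\infty}m_{\rm all}(d,\varepsilon_d)^{1/d}=\lim_{d\to\infty}n_{\rm lin}(d,\varepsilon_d)^{1/d}=\cN(w).
\]
\end{theorem}

By \eqref{eq:trivial}, the curse of dimensionality is present at every bandwidth, and $(2w/\pi)^d$ underestimates it exponentially. The lower bound covers every procedure for training a neural network on samples. It does not conflict with the dimension-independent approximation rates of \cite{MYD}, which assume a bound on the integral of the modulus of the Fourier transform.

\begin{theorem}[Large bandwidth]\label{thm:asymp}
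As $w\to\infty$,
\[
\cN(w)=\frac{2w}\pi+\frac{(\log w)^2}{2\pi^2}+O(\log w\log\log w).
\]
\end{theorem}

\begin{remark}[Comparison with bandlimited white noise]
For the Gaussian field with a flat spectrum on $[-w,w]^d$, the average-case base given by \cite{LT} is $e^{S(\Sigma_w)}$. The eigenvalue bounds of \cite{KRD} give $\sum_j\mu_{w,j}\log(1/\mu_{w,j})=O(\log w)$, so this base is $2w/\pi+O(\log w)$. The larger correction in Theorem~\ref{thm:asymp} comes from functions that oscillate slightly faster than $w$ inside the interval and are much larger outside it.
\end{remark}

\subsection{Suboptimality of the Slepian basis}

The Slepian basis is optimal for the unit ball of bandlimited functions in $L^2(\R^d)$, and on average for bandlimited white noise. For bounded functions this fails, however the parameter $c$ of the basis is tuned.

\begin{theorem}[Slepian and Legendre expansions]\label{thm:slepian}
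Assume \eqref{eq:regime}. For every $w>0$ and every $c\ge0$,
\begin{equation}\label{eq:strict}
\liminf_{d\to\infty}n_c(d,\varepsilon_d)^{1/d}>\cN(w).
\end{equation}
For $c=w$ and all sufficiently large $w$,
\begin{equation}\label{eq:double}
\liminf_{d\to\infty}n_w(d,\varepsilon_d)^{1/d}\ge\frac{2w}\pi+\frac{(\log w)^2}{\pi^2}-C\log w\log\log w.
\end{equation}
\end{theorem}

In particular, consider any method that turns $m$ samples into a Slepian expansion with at most $m$ terms, as least squares on a hyperbolic cross does. It needs exponentially more samples than the estimator of Theorem~\ref{thm:LS} with $\alpha$ close to $1$.

\section{Proofs}\label{sec:proofs}

We use two standard inequalities. Let $K$ be a positive compact operator, $(e_i)$ an orthonormal basis, and $\theta$ a nonnegative strictly concave function on $[0,\|K\|]$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
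\tr\theta(K)\le\sum_i\theta(\langle Ke_i,e_i\rangle).
\end{equation}
If both sides are finite and equal, every $e_i$ is an eigenvector. Gibbs' inequality states that, for a probability vector $q$ and summable positive weights $\omega_j$,
\begin{equation}\label{eq:gibbs}
H(q)\le\log\sum_j\omega_j+\sum_jq_j\log(1/\omega_j).
\end{equation}

\subsection{Preliminary results for the main theorems}

\begin{lemma}\label{lem:kernels}
A kernel belongs to $\cK_w$ if and only if $K(x,y)=\sum_if_i(x)f_i(y)$, where $f_i\in\cB_w^1$ and $F=(f_i)_{i\ge0}$ satisfies $\|F(x)\|_2\le1$ on $\R$. In this case,
\begin{equation}\label{eq:F}
\|F(z)\|_2\le e^{w|\im z|}\quad(z\in\C),\qquad\|F^{(j)}(x)\|_2\le w^j\quad(x\in\R),
\end{equation}
and for every subspace $V\subset L^2_\uu([-1,1])$ of dimension at most $n$,
\begin{equation}\label{eq:tail}
\sum_{j\ge n}\kappa_j\le\sum_i\dist(f_i,V)^2,\qquad\kappa_n\le(w^n/n!)^2.
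\end{equation}
The sets $\cK_w$ and $\cK_w^1$ are convex and compact, and $S(K)$ and $\tr K^\alpha$ are continuous on them.
\end{lemma}

\begin{proof}
Given $K\in\cK_w$, let $(f_i)$ be an orthonormal basis of its reproducing kernel Hilbert space, padded with zeros if it is finite. Each $f_i$ is a uniform limit of combinations of the functions $K(\cdot,y)$, and is therefore bandlimited. Conversely, the partial sums of $\sum_if_i(x)f_i(y)$ lie in $\cB_w^2$, and hence so does their limit.

The scalar growth bound and Bernstein's inequality, applied to $\sum_ia_if_i$ for finitely supported complex unit vectors $a$, give \eqref{eq:F}. The first inequality in \eqref{eq:tail} is Ky Fan's principle. The second follows from it by Taylor expansion of $F$ at $0$.

Both sets are closed convex subsets of $\cB_w^2$. Each eigenvalue is continuous in $K$, and \eqref{eq:tail} allows dominated convergence in the two series.
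\end{proof}

The next proposition is a first-order optimality condition, of the kind familiar from channel capacities \cite{SW}. Its traces are computed in an eigenbasis of $K$.

\begin{proposition}\label{prop:opt}
\textup{(a)} If $K$ attains $M_\alpha$, then $K$ is injective and $\tr(K'K^{\alpha-1})\le M_\alpha$ for all $K'\in\cK_w$.

\textup{(b)} If $K$ attains $\cN(w)$, then $\tr(K'\log K^{-1})\le S(K)$ for all $K'\in\cK_w^1$.
\end{proposition}

\begin{proof}
(a) Let $K_t=K+tK'$, $t>0$, have eigenvalues $k_i$ and an orthonormal eigenbasis $(e_i)$. Put $a_i=\langle K'e_i,e_i\rangle$. If $k_i=0$ then $a_i=0$, and we omit such indices. By \eqref{eq:jensen} and concavity,
\[
M_\alpha\le\sum_i(k_i-ta_i)^\alpha\le\tr K_t^\alpha-\alpha t\sum_ik_i^{\alpha-1}a_i.
\]
Since $K_t/(1+t)\in\cK_w$, we have $\tr K_t^\alpha\le(1+\alpha t)M_\alpha$. Hence $\tr(K'(K_t+\delta)^{\alpha-1})\le M_\alpha$ for every $\delta>0$. Let $t\downarrow0$, using norm continuity, and then $\delta\downarrow0$, using monotone convergence. This gives the inequality. It also shows that a null vector of $K$ is orthogonal to all of $\cB_w^1$, including $\cos\xi x$ and $\sin\xi x$ for $|\xi|\le w$. Its Fourier transform is entire and vanishes on an interval, so the vector is zero.

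(b) Use the same notation for $K_t=(1-t)K+tK'$, $0<t<1$. By \eqref{eq:gibbs} and \eqref{eq:jensen}, we have $\sum_i\langle Ke_i,e_i\rangle\log(1/k_i)\ge S(K)$. Therefore
\[
S(K)\ge S(K_t)\ge(1-t)S(K)+t\sum_ia_i\log(1/k_i).
\]
Thus $\tr(K'\log(K_t+\delta)^{-1})\le S(K)$, and we pass to the limit as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LS}}

By Lemma~\ref{lem:kernels} and homogeneity, Proposition~\ref{prop:opt}(a) says that
\begin{equation}\label{eq:summing}
\sum_i\sum_j\kappa_j^{\alpha-1}\langle g_i,\psi_j\rangle^2\le M_\alpha\sup_{x\in\R}\sum_ig_i(x)^2
\end{equation}
for every sequence of bounded real functions $g_i$ with spectrum in $[-w,w]$. This is a bound on a $2$-summing norm, and such bounds tensorize \cite{Ho}. Explicitly, we claim that
\begin{equation}\label{eq:tensor}
\sum_{\nu\in\N_0^d}\kappa_\nu^{\alpha-1}\langle f,\psi_\nu\rangle^2\le M_\alpha^d,\qquad f\in\cB_w^d.
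\end{equation}
The case $d=1$ is contained in \eqref{eq:summing}. For $d\ge2$ and $\nu'\in\N_0^{d-1}$, put $g_{\nu'}(x)=\kappa_{\nu'}^{(\alpha-1)/2}\langle f(x,\cdot),\psi_{\nu'}\rangle$. These functions are bandlimited. The induction hypothesis gives $\sum_{\nu'}g_{\nu'}(x)^2\le M_\alpha^{d-1}$ for every real $x$, so \eqref{eq:summing} yields \eqref{eq:tensor}.

Since $\sum_\nu\kappa_\nu^\alpha=M_\alpha^d$, every index omitted from $V_n$ satisfies $\kappa_\nu^\alpha\le M_\alpha^d/n$. Hence
\[
\dist(f,V_n)^2\le M_\alpha^d\,(M_\alpha^d/n)^{(1-\alpha)/\alpha},
\]
which is \eqref{eq:approx}.

Next we use \cite[Theorem~11.3]{GKKW}. It applies to any sampling distribution, any regression function bounded by $1$, and any $n$-dimensional linear space $V$. It bounds the expected squared $L^2$-error of the clipped least squares estimator by $8\dist(f,V)^2+C\max\{1,\sigma^2\}n(1+\log m)/m$. This proves \eqref{eq:LS}.

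It remains to find the limit of $\cN_\alpha(w)$. For $K\in\cK_w^1$, Jensen's inequality gives $\tr K^\alpha\ge e^{(1-\alpha)S(K)}$. Thus $\cN_\alpha(w)\ge\cN(w)$ and $M_\alpha\ge1$. Conversely, any sequence $\alpha\uparrow1$ has a subsequence along which the maximizers converge to some $K^*\in\cK_w$. By \eqref{eq:tail}, $\tr K^*=\lim M_\alpha\ge1$, so $K^*\in\cK_w^1$. The eigenvalues of the maximizer for $\alpha$ satisfy
\[
\log\cN_\alpha(w)\le\frac{M_\alpha-1}{1-\alpha}\le\sum_j\frac{\kappa_j^\alpha-\kappa_j}{1-\alpha}\le\sum_j\kappa_j^\alpha\log(1/\kappa_j).
\]
By \eqref{eq:tail} again, the last sum tends to $S(K^*)\le\log\cN(w)$. \qed

\subsection{A preliminary result for the lower bounds}

For $K\in\cK_w^1$, let $H_c(K)$ be the entropy of the probability vector $(\langle K\varphi_{c,j},\varphi_{c,j}\rangle)_j$. The following proof combines Gaussian test functions, as in Heinrich \cite{He}, with the law of large numbers, as in \cite{LT,Sch}.

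\begin{proposition}\label{prop:lower}
Let $K\in\cK_w^1$ satisfy $S(K)>0$, and suppose that $\varepsilon_d\sqrt{d\log d}\to0$. Then
\[
\liminf_{d\to\infty}m_{\rm all}(d,\varepsilon_d)^{1/d}\ge e^{S(K)},\qquad\liminf_{d\to\infty}n_c(d,\varepsilon_d)^{1/d}\ge e^{H_c(K)}.
\]
\end{proposition}

\begin{proof}
The kernels $K(tx,ty)$ converge to $K$ as $t\uparrow1$. The entropy $S$ is continuous, and $H_c$ is lower semicontinuous by Fatou's lemma. We may therefore assume that $K\in\cK_{w'}^1$ with $w'<w$, and that $d\ge1/(w-w')$.

\emph{Step 1: a bounded random function.} Take $(f_i)$ from Lemma~\ref{lem:kernels} and independent standard normal variables $\xi_\nu$. Set
\[
Z=\sum_{\nu\in\N_0^d}\xi_\nu f_\nu,\qquad W(x)=\prod_{k=1}^d\sinc(x_k/d),\qquad Y=WZ.
\]
Since $\sum_\nu\|Wf_\nu\|_{L^2(\R^d)}^2=\|W\|_{L^2(\R^d)}^2<\infty$, the series for $Y$ converges almost surely in $L^2(\R^d)$. Its terms have spectrum in $[-w,w]^d$, so it also converges uniformly, and $Y$ has spectrum in the same cube.

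The field $Z$ has variance one. By \eqref{eq:F}, its canonical metric is at most $w\|x-y\|_1$, so $[-R,R]^d$ is covered by $(1+wdR/t)^d$ balls of radius $t$. Dudley's bound \cite{Li} gives
\[
\E\sup_{\|x\|_\infty\le R}|Z(x)|\le C\sqrt{d\log(2+wdR)}.
\]
Also $|W(x)|\le2^{-l}$ when $\|x\|_\infty\ge2^ld$. Summing over dyadic shells yields $\E\|Y\|_\infty=O(\sqrt{d\log d})$. We can thus choose $\rho_d$ with
\begin{equation}\label{eq:rho}
\rho_d\varepsilon_d\to0,\qquad\mathbb P(Y/\rho_d\in\cB_w^d)\to1.
\end{equation}
On the cube, $Z$ has covariance $K^{\otimes d}$. Hence $\|Z\|_\uu^2$ has mean $1$ and variance at most $2\kappa_0^d$, where $\kappa_0<1$ because $S(K)>0$. Since $1-1/(6d)\le W\le1$ there,
\begin{equation}\label{eq:YZ}
\|Z\|_\uu\to1\quad\text{and}\quad\|Y-Z\|_\uu\to0\quad\text{in probability}.
\end{equation}

Finally, if $q$ is a probability vector and $1<b'<e^{H(q)}$, the law of large numbers gives
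\begin{equation}\label{eq:typical}
\sum_{\nu:\,q_\nu>(b')^{-d}}q_\nu\to0.
\end{equation}

\emph{Step 2: arbitrary methods.} Let $1<b<b'<e^{S(K)}$. Suppose that, for infinitely many $d$, some method reaches accuracy $\varepsilon_d$ with $m\le b^d$ measurements. Run it on $Y/\rho_d$ and multiply the output by $\rho_d$. By \eqref{eq:rho} and \eqref{eq:YZ}, the result $\widehat Z$ satisfies $\|Z-\widehat Z\|_\uu\le1/2$ with probability at least $1/2-o(1)$.

Each measurement has the form $\sum_\nu a_\nu\xi_\nu$ with $a\in\ell^2$. Condition on the internal randomness of the method and then on the measurements, one at a time. The conditional law of $Z$ is Gaussian, with covariance $J(I-\Pi)J^*$. Here $J:\ell^2\to L^2_\uu$ is given by $Ja=\sum_\nu a_\nu f_\nu$, and $\Pi$ is an orthogonal projection of rank at most $m$.

Since $JJ^*=K^{\otimes d}$, the trace of $J\Pi J^*$ is at most the sum of the $m$ largest $\kappa_\nu$. By \eqref{eq:typical}, this is at most $o(1)+(b/b')^d$. The conditional covariance therefore has trace $1-o(1)$ and norm at most $\kappa_0^d$. By Chebyshev's inequality, the ball of radius $1/2$ about the conditional mean has probability $o(1)$. By Anderson's inequality \cite{Li}, so does the ball about $\widehat Z$. This is a contradiction.

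\emph{Step 3: Slepian expansions.} Let $q_j=\langle K\varphi_{c,j},\varphi_{c,j}\rangle$ and $1<b<b'<e^{H(q)}$. The coefficient $z_\nu=\langle Z,\varphi_{c,\nu}\rangle$ is centered normal with variance $q_\nu$. By the Cauchy--Schwarz inequality and \eqref{eq:typical},
\[
\E\sup_{\#\Lambda\le b^d}\sum_{\nu\in\Lambda}z_\nu^2\le\sum_{q_\nu>(b')^{-d}}q_\nu+\Big(3b^d\sum_{q_\nu\le(b')^{-d}}q_\nu^2\Big)^{1/2}\to0.
\]
So the error of best $b^d$-term approximation of $Z$ tends to $1$ in probability. If $n_c(d,\varepsilon_d)\le b^d$ along a subsequence, \eqref{eq:rho} and \eqref{eq:YZ} would make it tend to $0$ there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:base}}

Proposition~\ref{prop:lower}, applied to a maximizer of $S$, gives all three lower bounds. For the upper bounds, fix $\alpha$ and take
\[
n=\big\lceil\cN_\alpha(w)^d(32/\varepsilon_d^2)^{\alpha/(1-\alpha)}\big\rceil,\qquad m=\big\lceil Cn\varepsilon_d^{-2}\log(en/\varepsilon_d)\big\rceil,
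\]
with $C$ large. Then \eqref{eq:approx} gives $n_{\rm lin}\le n$. For $\sigma=0$, the right side of \eqref{eq:LS} is at most $\varepsilon_d^2/2$, so Markov's inequality gives $m_{\rm iid}\le m$. By \eqref{eq:regime}, both $n^{1/d}$ and $m^{1/d}$ tend to $\cN_\alpha(w)$. Now let $\alpha\uparrow1$. \qed

\subsection{Preliminary results for large bandwidth}

In this subsection and the next, $w$ is large, $o(1)$ refers to $w\to\infty$, and
\[
L=\log w,\qquad r=\log L,\qquad n_0=2w/\pi.
\]
We use the change of variables
\begin{equation}\label{eq:zeta}
z=\tanh(\zeta/2),\qquad\zeta=u+iv=\log\frac{1+z}{1-z},\qquad\frac{d\zeta}{dz}=\frac2{1-z^2}=2\cosh^2(\zeta/2).
\end{equation}
It identifies the strip $|v|<\pi$ with the plane slit along the real rays $|x|\ge1$, and $\im z$ has the sign of $v$. Logarithmic coordinates at the endpoints also underlie the Landau--Widom asymptotics \cite{LW}.

\begin{proposition}\label{prop:two}
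There are kernels $K,\widetilde K\in\cK_w^1$ of infinite rank with
\[
e^{S(K)}\ge n_0+\frac{L^2}{2\pi^2}-CLr,\qquad e^{H_w(\widetilde K)}\ge n_0+\frac{L^2}{\pi^2}-CLr.
\]
\end{proposition}

We will add new modes to the sinc kernel and then restore its constant diagonal. The next lemma performs the second task; its proof is at the end of the subsection. Until then, auxiliary kernels act on $L^2([-1,1],dx)$. We write $\cQ=\cQ_w$, and $G_{jj}$ for the diagonal entries of $G$ in the orthonormal eigenbasis of $\cQ$.

\begin{lemma}\label{lem:flat}
Let $G$ be a positive multiple of a kernel in $\cK_w$. Suppose that $D(x)=G(x,x)$ has spectrum in $[-w,w]$, and that
\[
\sup_\R D\le CwL^{-8},\qquad\tr G\le CL^2,\qquad\tr(\cQ G)=o(1).
\]
Then there is a kernel $K\in\cK_w^1$ of infinite rank such that
\[
e^{S(K)}\ge n_0+2\tr G-\|G\|_\HS^2-o(1),\qquad e^{H_w(K)}\ge n_0+2\tr G-\sum_jG_{jj}^2-o(1).
\]
\end{lemma}

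\begin{proof}[Proof of Proposition~\ref{prop:two}]
Consider a triangle and the rectangle that encloses it:
\begin{align*}
\Omega&=\{(a,\tau):\tau\ge10r,\ |a|+2\pi\tau\le L-10r\},\\
R&=\{(a,\tau):\tau\ge10r,\ \max\{|a|,2\pi\tau\}\le L-10r\}.
\end{align*}
Their areas satisfy
\begin{equation}\label{eq:areas}
|\Omega|/\pi=L^2/(2\pi^2)+O(Lr),\qquad|R|/\pi=L^2/\pi^2+O(Lr).
\end{equation}

\emph{Step 1: modes on the interval.} For $p=(a,\tau)\in R$, put
\[
\gamma_p(\zeta)=\pi^{-1/4}e^{-(\zeta-a)^2/2+i\tau(\zeta-a)},\qquad h_p(z)=\sqrt2\cosh(\zeta/2)\gamma_p(\zeta).
\]
Note that
\begin{equation}\label{eq:gamma}
|\gamma_p(u+iv)|=\pi^{-1/4}e^{-(u-a)^2/2+v^2/2-\tau v}.
\end{equation}
In each half-plane, $h_p$ is analytic, continuous up to the boundary, and $O(1/|z|)$ at infinity. It therefore belongs to the Hardy space $H^2$. Its boundary values $h_p^+$ from above have spectrum in $[0,\infty)$, and its boundary values $h_p^-$ from below have spectrum in $(-\infty,0]$. They agree on $[-1,1]$. Outside this interval they correspond to the lines $v=\pi$ and $v=-\pi$, respectively.

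Let $e_p(x)=e^{iwx}h_p(x)$ on $[-1,1]$, extended by zero. By \eqref{eq:zeta}, the substitution preserves inner products, so
\[
\|e_p\|_2=1,\qquad|\langle e_p,e_q\rangle|^2=e^{-|p-q|^2/2},\qquad\|e_p-e^{iwx}h_p^+\|_{L^2(\R)}=e^{\pi^2/2-\pi\tau}\le CL^{-9}.
\]
Since $e^{iwx}h_p^+$ has spectrum in $[w,\infty)$, it follows that
\begin{equation}\label{eq:orth}
\langle\cQ e_p,e_p\rangle\le CL^{-9},\qquad|\langle e_p,\overline{e_q}\rangle|\le CL^{-9}.
\end{equation}
For $E\in\{\Omega,R\}$, define $P_E(x,y)=\frac1\pi\re\int_Ee_p(x)\overline{e_p(y)}\,dp$. Then
\begin{equation}\label{eq:PE}
\|P_E\|_\HS^2=\frac1{2\pi^2}\iint_{E\times E}\big(|\langle e_p,e_q\rangle|^2+|\langle e_p,\overline{e_q}\rangle|^2\big)\,dp\,dq\le\frac{|E|}\pi+o(1).
\end{equation}

\emph{Step 2: bandlimited extensions.} For any analytic $\gamma$,
\begin{equation}\label{eq:derivative}
\frac d{dz}\big[\cosh(\zeta/2)\gamma\big]=\cosh(\zeta/2)\Big[(1+\cosh\zeta)\gamma'+\tfrac12(\sinh\zeta)\gamma\Big].
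\end{equation}
For $p\in\Omega$, this identity and \eqref{eq:gamma} give
\[
\|h_p^-\|_\infty^2\le Ce^{|a|+2\pi\tau}\le CwL^{-10},\qquad\|(h_p^-)'\|_{L^2(\R)}\le CLe^{|a|+\pi\tau}\le CwL^{-9}.
\]
Remove the frequencies below $-w$ from $h_p^-$. This changes it by at most $w^{-1}\|(h_p^-)'\|_2$ in $L^2(\R)$, and by at most $w^{-1/2}\|(h_p^-)'\|_2$ in $L^\infty(\R)$. Multiply the result by $e^{iwx}$ and call it $g_p$. Then $g_p$ has spectrum in $[0,w]$, so $|g_p|^2$ has spectrum in $[-w,w]$. Moreover,
\begin{equation}\label{eq:gp}
\|g_p\|_\infty^2\le CwL^{-10},\qquad\|g_p-e_p\|_{L^2([-1,1])}\le CL^{-9}.
\end{equation}

\emph{Step 3: the kernel $K$.} Let $G(x,y)=\frac1\pi\re\int_\Omega g_p(x)\overline{g_p(y)}\,dp$. By \eqref{eq:orth} and \eqref{eq:gp}, it satisfies the hypotheses of Lemma~\ref{lem:flat}. It differs from $P_\Omega$ by $O(L^{-7})$ in trace norm. Hence $\tr G=|\Omega|/\pi+o(1)$, and $\|G\|_\HS^2\le|\Omega|/\pi+o(1)$ by \eqref{eq:PE}. The lemma and \eqref{eq:areas} give the first assertion.

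\emph{Step 4: the kernel $\widetilde K$.} We show that the moduli of the Slepian coefficients of $e_{(a,\tau)}$ barely depend on $a$. The function $e_p$ is smooth on $[-1,1]$. There we have $(1-x^2)h_p'-xh_p=-2\partial_ah_p$, and a direct computation gives
\[
(\cL_w-w^2)e_p=4iw\,\partial_ae_p+e^{iwx}\cL_0h_p.
\]
By \eqref{eq:derivative}, applied to $\gamma=2\gamma_p'+\tanh(\zeta/2)\gamma_p$, the last term has norm at most $CL^2e^{|a|}\le CwL^{-8}$ for $p\in R$.

Fix $\tau$, and let $c_j(a)$ be the coefficients of $e_{(a,\tau)}$ in the orthonormal eigenbasis of $\cQ$. The preceding identity shows that the sequence $\big(e^{i(\chi_{w,j}-w^2)a/(4w)}c_j(a)\big)_j$ has derivative of $\ell^2$-norm at most $CL^{-8}$. Integrating in $a$ yields
\begin{equation}\label{eq:transport}
\sum_j\big||c_j(a)|^2-|c_j(0)|^2\big|\le CL^{-7},\qquad(a,\tau)\in R.
\end{equation}
If $(a,\tau)\in R$, then $(0,\tau)\in\Omega$. We may therefore define
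\[
\widetilde G(x,y)=\frac1\pi\re\int_Rg_{(0,\tau)}(x)\overline{g_{(0,\tau)}(y)}\,da\,d\tau.
\]
This kernel also satisfies the hypotheses of Lemma~\ref{lem:flat}, and $\tr\widetilde G=|R|/\pi+o(1)$. By \eqref{eq:gp} and \eqref{eq:transport}, we have $\sum_j|\widetilde G_{jj}-(P_R)_{jj}|\le CL^{-5}$. Thus \eqref{eq:PE} gives $\sum_j\widetilde G_{jj}^2\le|R|/\pi+o(1)$. The second assertion follows from the lemma and \eqref{eq:areas}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\cQ(x,y)=\frac w\pi\Sigma_w(x,y)$ also denote the kernel of $\cQ$, and set
\[
T(x,y)=D\Big(\frac{x+y}2\Big)\sinc^2\frac{w(x-y)}4,\qquad\delta=\frac{4\pi}w\sup D=O(L^{-8}).
\]
The kernel $T$ is symmetric, has spectrum in $[-w,w]^2$, and has diagonal $D$. By Schur's test, its norm on $L^2(\R)$ is at most $\delta$. Since $\cQ(\cdot,\cdot)$ reproduces square-integrable bandlimited functions, $T(x,y)=\langle T\cQ(\cdot,y),\cQ(\cdot,x)\rangle_{L^2(\R)}$. Hence $-\delta\cQ\le T\le\delta\cQ$ as kernels on $\R$. It follows that
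\[
K:=\frac\pi wA,\qquad A:=\cQ+G-T,
\]
belongs to $\cK_w^1$ and has infinite rank.

We now work on $[-1,1]$. The midpoint of two points of the interval lies in the interval, so $\|T\|_\HS^2\le\delta\tr G=O(L^{-6})$. Next,
\[
\tr(\cQ-\cQ^2)=\int_{|x|\le1}\int_{|y|>1}\cQ(x,y)^2\,dy\,dx=O(L).
\]
Therefore $|\tr((I-\cQ)T)|\le\delta\tr(\cQ-\cQ^2)=o(1)$, and $\tr(\cQ T)=\tr G+o(1)$. Expanding the square gives
\[
\|A\|_\HS^2=\tr\cQ^2+2\tr(\cQ(G-T))+\|G-T\|_\HS^2\le n_0-2\tr G+\|G\|_\HS^2+o(1).
\]
Since $\cQ$ is diagonal in the chosen basis, the same expansion gives
\[
\sum_jA_{jj}^2\le n_0-2\tr G+\sum_jG_{jj}^2+o(1).
\]
The operator $K$ on $L^2_\uu$ equals $A/n_0$. Every probability vector $q$ satisfies
\[
e^{H(q)}\ge\Big(\sum_jq_j^2\Big)^{-1}\ge2n_0-n_0^2\sum_jq_j^2.
\]
Apply this to the eigenvalues of $K$ and to its diagonal entries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asymp}}

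The lower bound is in Proposition~\ref{prop:two}. For the upper bound we interpolate in the variable $\zeta$, as in sinc approximation \cite{St}. The density of the additional nodes decreases linearly towards the endpoints. Such tapering is known to save a factor of two in rational approximation \cite{TNW}.

\emph{Step 1: the nodes.} Let $\beta=\pi-1/L$. On the strip $|v|\le\beta$, define the odd analytic function
\[
\Phi(\zeta)=w\tanh(\zeta/2)+\frac1{2\beta}\int_0^\zeta\big(L+r+9-\sqrt{s^2+16}\big)\,ds.
\]
Since $\re\sqrt{\zeta^2+16}\le|u|+8$, for $|u|\le L+1$ we have
\begin{equation}\label{eq:ImPhi}
\Phi'(u)\ge\frac r{2\beta},\qquad|\im\Phi(u+iv)|\ge w|\im z|+\frac{|v|}{2\beta}(L+1-|u|+r).
\end{equation}
Choose $U\in[L,L+1]$ with $\Phi(U)\in\pi/2+\pi\mathbb Z$, and let $\Gamma$ be the boundary of the rectangle $|u|\le U$, $|v|\le\beta$. By \eqref{eq:ImPhi}, the zeros $t_1,\dots,t_n$ of $\sin\Phi$ inside $\Gamma$ are real and simple. Their number is
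\begin{equation}\label{eq:count}
n=\frac{2\Phi(U)}\pi\le n_0+\frac{L^2}{2\pi^2}+CLr.
\end{equation}

\emph{Step 2: the interpolation error.} Let $K\in\cK_w^1$, and take $F$ from Lemma~\ref{lem:kernels}. On the horizontal sides of $\Gamma$, \eqref{eq:F} and \eqref{eq:ImPhi} give
\[
\|F(z)\|_2/|\sin\Phi(\zeta)|\le Ce^{-(L-|u|+r)/2}.
\]
On the vertical sides this ratio is at most $C$. Indeed, there $w|\im z|\le C$ and $|\Phi'|\le Cr$. If $r|v|$ is below a small constant, then $\Phi(\zeta)$ is within $1/2$ of $\pm\Phi(U)$, so $|\sin\Phi|\ge\cos(1/2)$. Otherwise $|\sin\Phi|\ge\sinh|\im\Phi|$ is bounded below by \eqref{eq:ImPhi}.

For real $t$ with $|t|\le L-1$, the residue theorem gives
\[
F(\tanh\tfrac t2)-\sum_{k=1}^nb_k\frac{e^{-(t-t_k)^2}\sin\Phi(t)}{t-t_k}=\frac{\sin\Phi(t)}{2\pi i}\int_\Gamma\frac{F(z)e^{-(\zeta-t)^2}}{(\zeta-t)\sin\Phi(\zeta)}\,d\zeta,
\]
with real vectors $b_k\in\ell^2$ independent of $t$. The right side has norm at most
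\[
Ce^{-(L-|t|+r)/2}+Ce^{-(L-|t|)^2}.
\]
For $|t|>L-1$, we approximate $F$ by zero. In the variable $t$ we have $d\uu\le e^{-|t|}\,dt$. The total squared error is thus at most $CLe^{-L-r}+Ce^{-L}\le C/w$. By \eqref{eq:tail},
\[
\sum_{j\ge n}\kappa_j\le C/w,\qquad\kappa_j\le e^{-2j}\quad(j\ge8w).
\]

\emph{Step 3: the entropy.} Apply \eqref{eq:gibbs} with $\omega_j=1$ for $j<n$, $\omega_j=1/w$ for $n\le j<8w$, and $\omega_j=e^{-j}$ for $j\ge8w$. This gives $S(K)\le\log(n+10)+CL/w$. Hence $e^{S(K)}\le n+CL$, and \eqref{eq:count} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:slepian}}

Inequality \eqref{eq:double} follows from Propositions~\ref{prop:lower} and~\ref{prop:two}. To prove \eqref{eq:strict}, let $K$ attain $\cN(w)$. By Proposition~\ref{prop:lower}, it suffices to show that $H_c(K)>S(K)$. Suppose otherwise. The equality case of \eqref{eq:jensen} then shows that $K$ is diagonal in the basis $(\varphi_{c,j})$.

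\emph{Step 1: $K$ must be the sinc kernel.} The difference $E=K-\Sigma_c$ is entire and vanishes on the diagonal $x=y$. Its operator is diagonal in the basis $(\varphi_{c,j})$. Pairing with $\varphi_{c,i}\otimes\varphi_{c,j}$ therefore gives
\[
(\cL_{c,x}-\cL_{c,y})E=0.
\]
Put $x=1-s$ and $y=1-t$. Then $\cL_{c,x}$ equals $-2\partial_s\,s\,\partial_s$ plus terms that do not lower the degree in $s$. If $E\ne0$, let $\sum_{i=0}^na_is^it^{n-i}$ be its lowest nonzero homogeneous Taylor component. This polynomial is annihilated by $\partial_s\,s\,\partial_s-\partial_t\,t\,\partial_t$. Consequently
\[
(i+1)^2a_{i+1}=(n-i)^2a_i\quad(0\le i<n),\qquad\text{so}\qquad a_i=\binom ni^2a_0.
\]
But $E(x,x)=0$ forces $\sum_ia_i=0$, and then every $a_i$ vanishes. Thus $K=\Sigma_c$. In particular $c\le w$, and $c>0$ by \eqref{eq:trivial}.

\emph{Step 2: the sinc kernel is not a maximizer.} Write $\kappa_j=\pi\mu_{c,j}/(2c)$, and set
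\[
b_j(\xi)=\int e^{i\xi x}\varphi_{c,j}(x)\,d\uu(x),\qquad\Psi(\xi)=\sum_jb_j(\xi)b_j(-\xi)\log(1/\kappa_j).
\]
The symmetry of $\cL_c$ gives $b_j(\xi)=O(j^{-2})$, locally uniformly in $\xi\in\C$. By \eqref{eq:widom}, $\Psi$ is entire.

For real $|\xi|\le c$, the kernel $K^\xi(x,y)=\cos\xi(x-y)$ belongs to $\cK_w^1$. Proposition~\ref{prop:opt}(b) gives
\[
\Psi(\xi)=\tr(K^\xi\log K^{-1})\le S(K).
\]
The average of $K^\xi$ over $[-c,c]$ is $K$, so the average of $\Psi$ is $S(K)$. Hence $\Psi$ is constant on $[-c,c]$, and therefore everywhere.

On the other hand, $\sum_j|b_j(\xi)|^2=1$ for real $\xi$, and each $b_j(\xi)$ tends to $0$ as $\xi\to+\infty$. The numbers $\log(1/\kappa_j)$ are positive and tend to infinity, so $\Psi(\xi)\to\infty$. This contradiction proves \eqref{eq:strict}. \qed

\section{Conclusion}\label{sec:conclusion}

The exponential cost of recovering bounded bandlimited functions is determined by a univariate maximum-entropy problem whose solution is never a sinc kernel. The results have three limitations.

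First, our lower bounds need $\varepsilon_d\sqrt{d\log d}\to0$, because the Gaussian test functions must be rescaled to be bounded. The upper bounds also hold at fixed accuracy, but we do not know whether the base is the same there.

Second, \eqref{eq:LS} holds for each fixed function. It does not assert that one draw of points serves the whole class, as the main guarantee of \cite{NLBB} does for $d\le3$. The optimal base for a fixed set of points remains undetermined.

Third, the extremal kernels are characterized by concave maximization problems, and we have neither a closed form nor numerical values for them. The advantage over the Slepian basis guaranteed by \eqref{eq:double} is a factor of about $1+(\log w)^2/(4\pi w)$ per coordinate. It is a high-dimensional effect and does not argue against Slepian methods in two or three variables.

\end{document}
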